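# The likelihood-informed dimension of Bayesian inverse problems with normalized product priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prior normalization rewrites a Bayesian inverse problem in standard Gaussian coordinates, where a likelihood-informed subspace (LIS) can be sought. Gradient bounds certify such a subspace, but they do not say how small its error can be. We determine this for product priors normalized coordinate by coordinate. For a linear forward model with Gaussian noise, we give a formula for the smallest data-averaged squared Hellinger error of a data-independent subspace. The formula is exact up to absolute factors in the error and in the subspace dimension, and it needs no moment or smoothness assumption. For bounded, continuous, positive likelihoods and tight families of discretized product priors in a Hilbert space, we give a necessary and sufficient condition for the LIS dimension to be mesh independent. Convergent series priors satisfy it. Cauchy difference priors and non-Gaussian difference priors of finite variance violate it, and we compute their limiting optimal error at every unbounded sublinear dimension. Finally, we show that a weighted monotone transport restores mesh independence for every tight family of priors.

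## 1. Introduction

Consider the recovery of $x\in\mathbb R^d$ from data $y=G(x)+\eta$, with prior $\pi^0$. Suppose that a map $T$ pushes the standard Gaussian law $\phi^0$ forward to $\pi^0$. In the reference coordinate $z$, the posterior is
$$\phi^y(z)=\mathcal Z^{-1}g(z;y)\,\phi^0(z),$$
where $g$ is the likelihood composed with $T$. An orthogonal projector $P$ defines the reduced posterior
$$\widetilde\phi^y_P=\mathcal Z^{-1}\,\bar g_P\,\phi^0,\qquad \bar g_P=\mathbb E[g\mid Pz].$$

Cui, Tong and Zahm [1] use this construction to extend LIS methods to heavy-tailed priors. For product priors they take $T$ diagonal. They choose $P$ from the leading eigenvectors of the posterior mean $H$ of $\nabla\log g\,\nabla\log g^T$, and bound the error by the sum of the remaining eigenvalues. Their experiments suggest that the dimension needed is mesh independent, both for a Besov prior and for a Cauchy difference prior.

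The method relies on a good subspace of small dimension still existing after the nonlinear change of variables. The gradient bounds of [1–5] cannot rule this out, since they are upper bounds and may be infinite. Dimensional logarithmic Sobolev inequalities give upper and lower bounds that agree for Gaussian targets [6]. Coordinatewise Gaussianization is also used for dimension reduction in [7], and it is remarked in [8] that it can spread the dependence of a likelihood over many coordinates. We know of no matching bounds for general product priors.

We attach to each coordinate a number $\delta_i\in[0,1]$, its *defect*, which measures how far its contribution is from being affine in $z_i$. Our results say that rotations can compress the affine parts, whereas the non-affine parts are essentially captured only by selecting coordinates.

Section 2 defines the defects. Section 3 treats linear models with Gaussian noise and data-independent subspaces. It shows that the optimal data-averaged error is governed, from above and below, by
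$$\sum_{i>r}(\delta_i+\sigma_i^2),$$
where the $\delta_i$ are sorted decreasingly and the $\sigma_i$ are the singular values of the affine part. Section 4 treats nonlinear likelihoods and data-dependent subspaces, for tight families of priors. It shows in particular that the Cauchy example of [1] needs a dimension proportional to $d$ for any sufficiently small error. Section 5 removes the obstruction by a non-diagonal normalization.

The main new step is a coupling of four Gaussian vectors, which turns an arbitrary projector into a sum of conditionally independent linearity tests. The test is in the spirit of Blum, Luby and Rubinfeld [9], and our truncations are those of Kolmogorov's three-series theorem. Lemma 3.4 is a known variance form of the Brascamp–Lieb inequality, see [10]. The phenomenon in Section 4 is related to the asymptotic independence of Hermite components [11] and to noise sensitivity [12].

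Throughout, $\mathbb E$ integrates over $z\sim\phi^0$ and any auxiliary variables. The letters $c,C$ denote positive constants, which are absolute in Section 3. We write
$$[\![v]\!]=\min(|v|,1),$$
which is subadditive in $v$.

## 2. Prior normalization

### 2.1 Product form priors

Let $x_i=T_i(z_i)$, where the $T_i$ are arbitrary measurable functions. The quantile maps of [1] are the main example. Let $\psi_1,\dots,\psi_d$ be vectors in a separable Hilbert space $\mathcal H$, and set
$$X(z)=\sum_{i=1}^dT_i(z_i)\psi_i .$$
In Section 3, $X$ is the noise-free observation. In Section 4, it is the discretized field.

For a measurable $F:\mathbb R^k\to\mathbb R$, define
$$\delta(F)=\min_{\alpha,\beta}\ \mathbb E[\![F(z)-\alpha\cdot z-\beta]\!]^2 .$$
The minimum exists because the loss is continuous, is smaller than $1$ somewhere, and tends to $1$ at infinity. It vanishes exactly when $F$ is affine almost everywhere.

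The **defect** of coordinate $i$ is $\delta_i=\delta(|\psi_i|T_i)$. We number the coordinates so that $\delta_1\ge\delta_2\ge\cdots$. Choosing minimizers gives
$$T_i(z_i)\psi_i=(\alpha_iz_i+\beta_i)\psi_i+h_i(z_i),\qquad \mathbb E[\![h_i]\!]^2=\delta_i. \tag{1}$$
Let $L$ be the matrix with columns $\alpha_i\psi_i$, and let $\sigma_1\ge\sigma_2\ge\cdots$ be its singular values, padded with zeros.

Put $h_i^\circ=h_i1_{|h_i|<1}$. Freezing the set $\{|h_i|<1\}$ majorizes the loss by a quadratic that touches it at the minimizer. Hence
$$\mathbb Eh_i^\circ=\mathbb E[z_ih_i^\circ]=0. \tag{2}$$
A union bound over the events $\{|h_i|\ge1\}$ and orthogonality now give, for every index set $I$ and linear map $M$,
$$\mathbb E\Big[\!\!\Big[Mz+\sum_{i\in I}h_i\Big]\!\!\Big]^2\le\|M\|_F^2+\sum_{i\in I}\delta_i. \tag{3}$$

**Example 2.1 (Non-Gaussian marginals).** If $T(z)$ is neither Gaussian nor constant, then $\delta(aT)\ge a^2\delta(T)>0$ for $0<a\le1$, because $[\![av]\!]\ge a[\![v]\!]$.

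**Example 2.2 (Cauchy distribution).** For the Cauchy quantile map, $ca\le\delta(aT)\le Ca$ when $0<a\le1$. The upper bound follows from $\mathbb E[\![aT]\!]^2\le Ca$. For small $a$, it forces the best affine function to have coefficients $O(\sqrt a)$. The event $\{2\le aT\le4\}$ has probability at least $ca$, and on it $|z|=O(\sqrt{\log(1/a)})$. The loss therefore equals $1$ on this event. Example 2.1 covers the remaining values of $a$.

### 2.2 Gaussian tools

We use the Hermite expansion and two standard facts [13]. Let $z,z'$ be jointly Gaussian and individually standard.

- **Gebelein's inequality.** If their cross-covariance has operator norm $\rho$, then $|\operatorname{Cov}(\chi(z),\chi(z'))|\le\rho\operatorname{Var}\chi(z)$.
- **Hypercontractivity.** If their cross-covariance is $\rho I$ with $0\le\rho\le1$, then $\mathbb P(z\in A,z'\in A)\le\mathbb P(z\in A)^{2/(1+\rho)}$.

A centered Gaussian vector or Rademacher sum $S$ in a Hilbert space satisfies $\mathbb E|S|^4\le3(\mathbb E|S|^2)^2$. The Paley–Zygmund inequality therefore gives
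$$\mathbb E[\![S]\!]^2\ge\tfrac1{24}\min(1,\mathbb E|S|^2). \tag{4}$$

## 3. A two-sided certificate for linear inverse problems

### 3.1 The optimal error

Consider $y=X(z)+\eta$ with $\eta\sim\mathcal N(0,I_m)$. Thus $\psi_i$ is the $i$-th column of the forward matrix after whitening the noise. As in [4], we choose $P$ before seeing the data and measure
$$\mathcal E(P)=\mathbb E_y\,\mathrm D_{\rm Hell}(\phi^y,\widetilde\phi_P^y)^2 .$$
Here $y$ follows its prior predictive law, and $\mathrm D_{\rm Hell}(p,q)^2=\frac12\int(\sqrt p-\sqrt q)^2$.

**Theorem 3.1.** Let $\varepsilon_r=\sum_{i>r}(\delta_i+\sigma_i^2)$.

1. Every projector $P$ of rank at most $r$ satisfies $\mathcal E(P)\ge c\min(1,\varepsilon_{3r})$, where $c>0$ is absolute.
2. Let $P_r$ project onto the span of the first $r$ coordinate axes and the first $r$ right singular vectors of $L$. Then $\mathcal E(P_r)\le4\varepsilon_r$.

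Since $\mathcal E\le1$, the explicit projector $P_{3r}$, of rank at most $6r$, is within an absolute factor of the best projector of rank $r$. Computing it takes $d$ two-parameter fits and one singular value decomposition. The certificate $\varepsilon_r$ is always finite. In contrast, the data average of $H$ has diagonal entries $|\psi_i|^2\,\mathbb E(T_i')^2$, which are infinite for Cauchy coordinates with $\psi_i\neq0$.

The lower bound comes from an inequality that holds for each projector. Define
$$e(P)=\inf_\Phi\mathbb E[\![X-\Phi(Pz)]\!]^2,$$
where $\Phi$ ranges over all measurable maps.

In the next proposition only, we also allow $z_i\in\mathbb R^{k_i}$ with arbitrary finite $k_i$. This covers hierarchical parametrizations such as that of the horseshoe prior. The *leverage* $\ell_i$ is the operator norm of the $i$-th diagonal block $P_{ii}$. Thus $0\le\ell_i\le1$ and $\sum_i\ell_i\le\operatorname{rank}P$.

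**Proposition 3.2.** There is an absolute constant $c>0$ such that, for every $\mathcal H$ and every $P$,
$$e(P)\ge c\min\Big(1,\sum_i(1-\ell_i)^2\delta_i\Big).$$

For instance, suppose that $\delta_i\ge D/d$ for all $i$. By Jensen's inequality, every projector of rank $r$ then satisfies
$$e(P)\ge c\min\big(1,D(1-r/d)^2\big).$$
A vanishing error requires $r/d\to1$, even with a single observation. By Examples 2.1 and 2.2, this applies when the $|\psi_i|$ are bounded below and the $x_i$ are copies of any fixed nonconstant, non-Gaussian variable scaled by $d^{-1/2}$, or Cauchy variables of scale $1/d$.

### 3.2 A four-point linearity test

**Lemma 3.3.** Let $w,\tilde w,a,\tilde a$ be independent $\mathcal N(0,I_k/2)$ vectors, and set
$$\Box F=F(w+a)-F(w+\tilde a)-F(\tilde w+a)+F(\tilde w+\tilde a).$$
Then $\mathbb E[\![\Box F]\!]^2\ge c\,\delta(F)$ for every $k$ and every measurable $F$.

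*Proof.* Write $\epsilon=\mathbb E[\![\Box F]\!]^2$ and $\delta=\delta(F)$. Let $h$ be $F$ minus its best affine approximation, so that $\Box h=\Box F$. Put $p=\mathbb P(|h|\ge4)$, and note that $\mathbb P(|h|\ge1)\le\delta$.

If $|h|\ge4$ at the first of the four points and $|h|<1$ at the other three, then $|\Box h|\ge1$. The first point has correlations $\frac12,\frac12,0$ with the others. Hypercontractivity therefore gives
$$p\le\epsilon+3\delta^{4/3}.$$

Let $q=h1_{|h|<4}$, with Hermite components $q_n$. Expanding the square gives
$$\mathbb E(\Box q)^2=4\sum_{n\ge1}(1-2^{1-n})\|q_n\|_2^2\ge2\|q-q_0-q_1\|_2^2\ge2(\delta-p).$$
The last step uses the definition of $\delta$ and $\mathbb P(q\ne h)=p$. Since $|\Box q|\le16$, we also have $\mathbb E(\Box q)^2\le256(\epsilon+4p)$.

Together these yield $\delta\le C\epsilon+C\delta^{4/3}$. Hence there are absolute constants $\delta_*>0$ and $C_*$ such that
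$$\delta(F)\le\delta_*\quad\Longrightarrow\quad\delta(F)\le C_*\,\mathbb E[\![\Box F]\!]^2. \tag{5}$$

It remains to remove the smallness assumption. If $\epsilon>\delta_*/(4C_*)$, the lemma follows from $\delta\le1$. Otherwise let $F_j=2^{-j}F$. Then
$$\mathbb E[\![\Box F_j]\!]^2\le\epsilon,\qquad\delta(F_{j-1})\le4\delta(F_j),\qquad\delta(F_j)\to0 .$$
If $\delta(F_j)\le\delta_*$, then (5) gives $\delta(F_j)\le\delta_*/4$, and so $\delta(F_{j-1})\le\delta_*$. Downward induction reaches $j=0$, where (5) applies. ∎

**Lemma 3.4.** Let $W_1,\dots,W_d$ be centered, jointly Gaussian vectors with nonsingular covariances $\Sigma_i$. Suppose their joint covariance is at most $\operatorname{diag}(\kappa_i\Sigma_i)$. Then, for square-integrable functions $\chi_i$,
$$\operatorname{Var}\sum_i\chi_i(W_i)\le\sum_i\kappa_i\operatorname{Var}\chi_i(W_i).$$

*Proof.* Write $\Sigma_i^{-1/2}W_i=B_i\zeta$ with $\zeta$ standard Gaussian. The matrices $\Pi_i=B_i^TB_i$ are projectors, and the hypothesis says that $\sum_i\Pi_i/\kappa_i\preceq I$.

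On Hermite components of degree $n\ge1$, the conditional expectation $E_i$ given $W_i$ acts as $\Pi_i^{\otimes n}\preceq\Pi_i\otimes I^{\otimes(n-1)}$. Hence $\sum_iE_i/\kappa_i\preceq I$ on centered functions. Center the $\chi_i$ and let $S=\sum_i\chi_i(W_i)$. Then
$$\|S\|_2^2=\sum_i\langle\chi_i,E_iS\rangle\le\Big(\sum_i\kappa_i\|\chi_i\|_2^2\Big)^{1/2}\|S\|_2 .\qquad∎$$

### 3.3 Proofs of the error bounds

*Proof of Proposition 3.2.* Take independent centered Gaussian vectors $w,\tilde w,u,v$ with covariances
$$\tfrac12I,\qquad\tfrac12I,\qquad\tfrac14(I+P),\qquad\tfrac14(I-P).$$
Set $a=u+v$ and $\tilde a=u-v$. Each has covariance $I/2$, their cross-covariance is $P/2$, and $Pa=P\tilde a$. Define
$$\Delta_i=\big[T_i(w_i+a_i)-T_i(w_i+\tilde a_i)-T_i(\tilde w_i+a_i)+T_i(\tilde w_i+\tilde a_i)\big]\psi_i .$$
The sum $\sum_i\Delta_i$ is an alternating sum of values of $X$ at four standard Gaussian points. The same alternating sum vanishes for any function of $Pz$. Therefore
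$$\mathbb E\Big[\!\!\Big[\sum_i\Delta_i\Big]\!\!\Big]^2\le16\,e(P).$$

Exchanging $w_i$ and $\tilde w_i$ preserves the joint law and changes the sign of $\Delta_i$ alone. We may thus insert independent random signs and apply (4). This gives
$$e(P)\ge c\,\mathbb E\min(1,N),\qquad N=\sum_i(1-\ell_i)[\![\Delta_i]\!]^2. \tag{6}$$
Indices with $\ell_i=1$ do not contribute, and we discard them.

*The mean of $N$.* Fix $w,\tilde w$ and $\omega\in\mathbb R$, and let
$$\chi(b)=\exp\big(\mathrm i\omega|\psi_i|\,[T_i(w_i+b)-T_i(\tilde w_i+b)]\big).$$
Let $a_i^*$ be an independent copy of $a_i$. Gebelein's inequality gives
$$\mathbb E|\chi(a_i)-\chi(\tilde a_i)|^2\ge2(1-\ell_i)\operatorname{Var}\chi(a_i)=(1-\ell_i)\,\mathbb E|\chi(a_i)-\chi(a_i^*)|^2 .$$
Averaging over $w,\tilde w$ and $\omega\sim\mathcal N(0,2)$, we obtain
$$\mathbb E\big(1-e^{-|\Delta_i|^2}\big)\ge(1-\ell_i)\,\mathbb E\big(1-e^{-|\psi_i|^2(\Box T_i)^2}\big),$$
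where $\Box$ uses four independent vectors as in Lemma 3.3. Since $1-e^{-s^2}$ is comparable to $[\![s]\!]^2$, that lemma yields
$$\mu:=\mathbb EN\ge c\sum_i(1-\ell_i)^2\delta_i. \tag{7}$$

*The variance of $N$.* We have $\operatorname{Cov}u\preceq I/2$ and $\operatorname{Cov}u_i\succeq I/4$. Likewise, $\operatorname{Cov}v\preceq I/4$ and $\operatorname{Cov}v_i\succeq(1-\ell_i)I/4$. Lemma 3.4 therefore applies to $W_i=(w_i,\tilde w_i,u_i,v_i)$ with $\kappa_i=2/(1-\ell_i)$. It gives
$$\operatorname{Var}N\le2\sum_i(1-\ell_i)\,\mathbb E[\![\Delta_i]\!]^4\le2\mu .$$

Finally, $N\le K\min(1,N)+N^2/K$ for every $K\ge1$. Taking $K=2(\mu+2)$ gives
$$\mathbb E\min(1,N)\ge\frac{\mu}{4(\mu+2)}\ge\frac{\min(1,\mu)}{12}.$$
Combining this with (6) and (7) completes the proof. ∎

*Proof of Theorem 3.1.* We first compare $\mathcal E$ with $e$. Let $p_z=\mathcal N(X(z),I)$ and $\bar p_z=\mathbb E[p_z\mid Pz]$. The exact and reduced joint laws of $(z,y)$ have the same marginals in both variables. Hence
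$$\mathcal E(P)=\mathbb E\,\mathrm D_{\rm Hell}(p_z,\bar p_z)^2 .$$

Let $z'$ be a conditionally independent copy of $z$ given $Pz$, and put $X'=X(z')$. Convexity and the triangle inequality give
$$\mathcal E(P)\le\mathbb E\,\mathrm D_{\rm Hell}(p_z,p_{z'})^2=\mathbb E\big(1-e^{-|X-X'|^2/8}\big)\le4\mathcal E(P).$$
Also $e(P)\le\mathbb E[\![X-X']\!]^2\le4e(P)$, where the first inequality follows by freezing $(I-P)z'$. Thus
$$e(P)/36\le\mathcal E(P)\le4e(P). \tag{8}$$

For part 2, $X$ differs from a function of $P_rz$ by $L(I-P_r)z+\sum_{i>r}h_i$. So (3) gives $e(P_r)\le\varepsilon_r$, and (8) applies.

For part 1, we may assume that $e(P)$ is smaller than the constant in Proposition 3.2. The set $S=\{i:\ell_i>1/2\}$ has at most $2r$ elements, so that proposition gives
$$\sum_{i>3r}\delta_i\le\sum_{i\notin S}\delta_i\le Ce(P). \tag{9}$$

Let $P'$ project onto the span of the range of $P$ and the axes indexed by $S$. Its rank is at most $3r$. By (1), $Lz$ equals $X-\sum_{i\notin S}h_i$ up to a function of $P'z$. By (3) and (9),
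$$\inf_\Phi\mathbb E[\![Lz-\Phi(P'z)]\!]^2\le Ce(P).$$
Take two conditionally independent copies of $Lz$ given $P'z$, and apply (4) to their difference. This gives
$$\min\big(1,\|L(I-P')\|_F^2\big)\le Ce(P).$$
By the Eckart–Young theorem, $\|L(I-P')\|_F^2\ge\sum_{i>3r}\sigma_i^2$. Together with (8) and (9), this proves part 1. ∎

## 4. Nonlinear problems and mesh refinement

We now let $T_i$ and $\psi_i$ depend on $d$, and assume that the laws of the fields $X_d$ form a **tight** family in $\mathcal H$. This holds whenever the discretized priors converge weakly.

The data are fixed, and $g=f(X_d)$ for a **bounded, continuous, positive** function $f$ on $\mathcal H$. Projectors may depend on $f$, and hence on the data. We measure
$$\mathcal K_d(P)=\mathrm D_{\rm KL}(\phi^y\|\widetilde\phi^y_P)=\mathcal Z^{-1}\,\mathbb E[\theta(g)-\theta(\bar g_P)],\qquad\theta(s)=s\log s .$$

We use three elementary observations.

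**(a)** By Jensen's inequality, enlarging the subspace cannot increase $\mathcal K_d$. Tightness bounds $\mathcal Z$ away from zero, and $\theta$ is uniformly continuous on $[0,\sup f]$. Small $L^1$ changes in $g$ and $\bar g_P$, within this range, therefore change $\mathcal K_d(P)$ by an amount that is small uniformly in $d$ and $P$.

**(b)** Uniformly over any tight family of laws, $f$ can be approximated in $L^1$ by a trigonometric polynomial
$$p(x)=\sum_{j=1}^Jc_je^{\mathrm i\langle t_j,x\rangle}.$$
Indeed, apply the Stone–Weierstrass theorem on a large compact set. Then compose the result with a polynomial that approximates clipping to $[0,\sup f]$, which bounds it on all of $\mathcal H$.

**(c)** We have $\sup_d\sum_i\delta_i<\infty$. Indeed, $\mathbb E[\![X_d/M]\!]^2$ is uniformly small for large $M$. Proposition 3.2 with $P=0$ then bounds the sum of the defects of $X_d/M$ by $1$, and so $\sum_i\delta_i\le M^2$.

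### 4.1 What a subspace can see

**Lemma 4.1.** Let $k_i(z_i)$, $i\in I$, be $\mathcal H$-valued functions, and let $R=\sum_{i\in I}k_i$. Put $\tau_i=\mathbb E[\![k_i]\!]^2$ and
$$D=\sum_i\tau_i,\qquad\tau=\max_i\tau_i,\qquad\Lambda=\sum_i\big|\mathbb E[z_ik_i1_{|k_i|<1}]\big|^2 .$$
Let $\mathcal G$ be generated by the coordinates outside $I$ and by $r\ge1$ linear forms in $z$. Then, for each $t\in\mathcal H$,
$$\mathbb E\big|\mathbb E[e^{\mathrm i\langle t,R\rangle}\mid\mathcal G]-\mathbb Ee^{\mathrm i\langle t,R\rangle}\big|\le C_t(1+D)(r\tau+\Lambda)^{1/12},$$
where $C_t$ depends only on $|t|$.

*Proof.* We start with a bound for additive functions. Let $\chi_i(z_i)$ be complex functions orthogonal to $1$ and $z_i$, with Hermite coefficients $\hat\chi_{i,n}$. For any projector $\Pi$,
$$\Big\|\mathbb E\Big[\sum_i\chi_i\,\Big|\,\Pi z\Big]\Big\|_2^2=\sum_{n\ge2}\sum_{i,j}\hat\chi_{i,n}\overline{\hat\chi_{j,n}}\,(\Pi_{ij})^n\le\sum_i\Pi_{ii}\|\chi_i\|_2^2. \tag{10}$$
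The inequality uses $|\Pi_{ij}|^n\le(\Pi_{ij})^2$ and $\sum_j(\Pi_{ij})^2=\Pi_{ii}$.

Let $u_i=e^{\mathrm i\langle t,k_i\rangle}$ and $v_i=u_i-\mathbb Eu_i$. Then $\|v_i\|_2^2\le C_t\tau_i$. Taylor's formula and Hölder's inequality give
$$|\mathbb E[z_iv_i]|\le C_t\big|\mathbb E[z_ik_i1_{|k_i|<1}]\big|+C_t\tau_i^{3/4}. \tag{11}$$

We may assume that $\omega=r\tau+\Lambda$ lies in $(0,1]$. Put $\rho=\omega^{1/6}$, so that $\rho\ge\tau$. Split $I$ into at most $1+D/\rho$ groups $I_b$, each with $\sum_{i\in I_b}\tau_i\le2\rho$. Let $U_b=\prod_{i\in I_b}u_i$.

Expanding this product in the $v_i$ gives
$$U_b-\mathbb EU_b=A_b+B_b,\qquad A_b=\sum_{i\in I_b}m_iv_i,\quad|m_i|\le1,$$
where $B_b$ collects the terms with at least two factors $v_i$. Since $|\mathbb Eu_i|^2+\|v_i\|_2^2=1$, orthogonality yields
$$\|B_b\|_2^2\le\Big(\sum_{i\in I_b}\|v_i\|_2^2\Big)^2 .$$

Set $V_b=\prod_{a<b}U_a\prod_{a>b}\mathbb EU_a$. Then $|V_b|\le1$, and telescoping gives
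$$e^{\mathrm i\langle t,R\rangle}-\mathbb Ee^{\mathrm i\langle t,R\rangle}=\sum_bV_bA_b+\sum_bV_bB_b .$$
The terms $V_bB_b$ are martingale differences, so their sum has $L^2$ norm at most $C_t\sqrt{\rho D}$.

To treat $V_bA_b$, enlarge $\mathcal G$ to $\mathcal G_b$ by revealing the groups before $I_b$. Then $V_b$ is $\mathcal G_b$-measurable. On the unrevealed coordinates, $\mathcal G_b$ still observes only $r$ linear forms. Bound the linear part of $A_b$ by (11) and the rest by (10). This gives
$$\|\mathbb E[A_b\mid\mathcal G_b]\|_2\le C_t(\Lambda+\tau^{1/2})^{1/2}+C_t(r\tau)^{1/2}\le C_t\omega^{1/4}.$$
The total is at most $C_t\big[\sqrt{\rho D}+(1+D/\rho)\omega^{1/4}\big]$, which proves the lemma. ∎

**Theorem 4.2.** For every tight family $(X_d)$, every $f$ as above and every $\epsilon>0$, there is $K$ with the following property. For all $d$ and $r\ge1$, the first $Kr$ coordinate axes and at most $K$ further directions span a subspace whose projector $P_*$ satisfies
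$$\mathcal K_d(P_*)\le\inf_{\operatorname{rank}P\le r}\mathcal K_d(P)+\epsilon .$$

Thus, for each individual likelihood, a bounded number of rotated directions suffices. The rest can be done by variable selection, in an order that does not depend on the likelihood.

*Proof.* Given $\epsilon'>0$, choose $p$ from (b) with $\sup_d\mathbb E|f(X_d)-p(X_d)|\le\epsilon'$. Put $s=Kr$, where we may assume $K\ge J$ and $s<d$. Let
$$R=\sum_{i>s}h_i,\qquad Y=X_d-R .$$
Let $P_*$ project onto the span of the first $s$ axes and the vectors $L^Tt_j$. By (1), every $\langle t_j,Y\rangle$ is a function of $P_*z$. Given $P$ of rank at most $r$, let $P_+$ project onto the sum of the ranges of $P$ and $P_*$.

Apply Lemma 4.1 with $k_i=h_i$ and at most $r+J$ forms. By (2), $\Lambda=0$. By (c) and the ordering of the defects, $(r+J)\delta_{s+1}\le C(1+J)/K$. For large $K$, both $\mathbb E[p(X_d)\mid P_*z]$ and $\mathbb E[p(X_d)\mid P_+z]$ are therefore within $\epsilon'$, in $L^1$, of
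$$\sum_jc_je^{\mathrm i\langle t_j,Y\rangle}\,\mathbb Ee^{\mathrm i\langle t_j,R\rangle}. \tag{12}$$
Hence $\|\bar g_{P_*}-\bar g_{P_+}\|_1\le4\epsilon'$. For small $\epsilon'$, (a) gives
$$\mathcal K_d(P_*)\le\mathcal K_d(P_+)+\epsilon\le\mathcal K_d(P)+\epsilon.\qquad∎$$

### 4.2 Dimension scalability

Call the normalization **mesh independent** if, for every bounded, continuous, positive $f$,
$$\lim_{r\to\infty}\ \sup_d\ \inf_{\operatorname{rank}P\le r}\mathcal K_d(P)=0 .$$

**Theorem 4.3.** For a tight family of product priors, the coordinatewise normalization is mesh independent if and only if
$$\lim_{s\to\infty}\ \sup_d\ \sum_{i>s}\delta_i=0. \tag{13}$$

*Proof.* Assume (13), and define $p,R,Y,P_*$ as in the previous proof, now with a fixed large $s$. By (3), $\mathbb E[\![R]\!]^2$ is uniformly small. Since $p$ is bounded and Lipschitz, $g$ is uniformly close in $L^1$ to $p(Y)$, which is a function of $P_*z$. So $\|g-\bar g_{P_*}\|_1$ is small, and by (a) so is $\mathcal K_d(P_*)$. The rank of $P_*$ is at most $s+J$.

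Conversely, assume mesh independence and fix $\epsilon>0$. By tightness, there are $M$ and orthonormal vectors $e_1,\dots,e_n$ with the following property. With probability at least $1-\epsilon$, the field $X_d$ has norm at most $M$ and lies within $\epsilon$ of their span.

Consider the likelihoods
$$f_j(x)=2+\max\big(-1,\min(1,\langle e_j,x\rangle/M)\big).$$
By mesh independence and Pinsker's inequality, each $f_j(X_d)$ is within $\epsilon/(nM)$, in $L^1$, of a function of boundedly many linear forms. Let $P$ project onto the span of all these forms. Its rank is at most some $r$ independent of $d$, and $e(P)\le3\epsilon$. At most $2r$ leverages exceed $1/2$, so Proposition 3.2 gives
$$\min\Big(1,\tfrac14\sum_{i>2r}\delta_i\Big)\le C\epsilon$$
for every $d$. ∎

**Example 4.4 (Series priors).** Let $X_d$ be the partial sums of a fixed series with independent coefficients that converges almost surely in $\mathcal H$. The defect of each term does not depend on $d$, and the defects are summable by (c). Thus (13) holds, however heavy the tails. This agrees with the Besov experiment of [1].

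### 4.3 The limiting error of difference priors

**Theorem 4.5.** Fix $s\ge0$, and suppose that $X_d=Y_d+R_d$, where:

1. $Y_d$ is a function of $z_1,\dots,z_s$ plus a linear function of $z$;
2. $R_d=\sum_{i>s}k_i(z_i)$ satisfies $\tau=O(1/d)$ and $\Lambda\to0$, in the notation of Lemma 4.1;
3. $Y_d$ and $R_d$ converge in law to $Y$ and $R$.

The coordinates need not be sorted here. Take $Y$ and $R$ independent, and set $\bar f(x)=\mathbb Ef(x+R)$. If $r_d\to\infty$ and $r_d/d\to0$, then
$$\inf_{\operatorname{rank}P\le r_d}\mathcal K_d(P)\ \longrightarrow\ \kappa:=\frac{\mathbb E\big[\theta(f(Y+R))-\theta(\bar f(Y))\big]}{\mathbb Ef(Y+R)} .$$

By strict convexity of $\theta$, we have $\kappa>0$ unless $f(Y+R)$ is almost surely a function of $Y$. Passing to subsequences shows that any fixed error below $\kappa$ requires a dimension at least proportional to $d$.

*Proof.* Apply Lemma 4.1 with the single linear form needed to determine $\langle t',Y_d\rangle$. It shows that the joint characteristic function of $(Y_d,R_d)$ factorizes in the limit. Thus $X_d$ converges in law to $Y+R$.

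Choose $p$ within $\epsilon'$ of $f$ in $L^1$ under the laws of all $X_d$ and all $Y_d+R$, where $R$ is independent of $Y_d$. Let $P_*$ reveal $z_1,\dots,z_s$ and the linear parts of the $\langle t_j,Y_d\rangle$. Its rank is eventually below $r_d$. Given $P$ of rank at most $r_d$, let $P_+$ project onto the sum of the ranges of $P$ and $P_*$.

Since $(r_d+J)\tau+\Lambda\to0$, the approximation (12) holds for both $P_*$ and $P_+$, uniformly in $P$. Hence $\bar g_{P_*}$ and $\bar g_{P_+}$ are eventually within $3\epsilon'$ of $\bar f(Y_d)$ in $L^1$.

The function $\bar f$ is bounded and continuous. By (a), both $\mathcal K_d(P_*)$ and $\mathcal K_d(P_+)$ are therefore eventually as close to $\kappa$ as we wish. The first gives the upper bound. The second gives the lower bound, because $\mathcal K_d(P)\ge\mathcal K_d(P_+)$. ∎

In both examples below, $\mathcal H=L^2(0,1)$ and $\psi_i=1_{[(i-1)/d,1]}$.

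**Example 4.6 (Finite-variance differences).** Let $x_i=d^{-1/2}T(z_i)$, where $\mathbb ET=0$ and $\mathbb ET^2=1$. Laplace increments give the total variation prior. Put
$$\alpha=\mathbb E[zT(z)],\qquad q(z)=T(z)-\alpha z,\qquad k_i=d^{-1/2}q(z_i)\psi_i .$$
Then $\tau\le1/d$. Since $\mathbb E[zq]=0$, we also have $\Lambda\le\big(\mathbb E|zq|1_{|q|\ge\sqrt d}\big)^2\to0$.

By Donsker's theorem, Theorem 4.5 applies with
$$Y=\alpha W,\qquad R=\sqrt{1-\alpha^2}\,W',$$
where $W,W'$ are independent Brownian motions. Unless the increments are Gaussian, $\alpha^2<1$. A fixed fraction of the variance is then invisible to every subspace of sublinear dimension, although the limiting prior is Gaussian.

**Example 4.7 (Cauchy differences).** As in [1], let $x_1$ be standard Cauchy and let the other $x_i$ be Cauchy with scale $1/d$. Take $s=1$ and $k_i=x_i\psi_i$. For $i>1$ we have $\mathbb E[\![k_i]\!]^{4/3}\le C/d$. Thus $\tau\le C/d$, and Hölder's inequality gives $\Lambda\le Cd^{-1/2}$.

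Here $Y$ is the constant field $x_1$, and $R$ is a Cauchy process. So every subspace of sublinear dimension is asymptotically no better than the single coordinate $z_1$.

This conclusion applies to the exact likelihood of the one-dimensional elliptic model in [1]. That likelihood is $L^2$-continuous on uniformly bounded sets of fields. Since $\sup|X_d|$ is tight, clipping the field at a high level changes all the errors uniformly little, by (a).

Given $x_1$, a large negative jump near the left endpoint makes this positive likelihood arbitrarily small. Hence $\kappa>0$, and the LIS dimension of this model is not mesh independent. Wherever the gradient bound of [1] applies, its trace residual is at least $2\kappa-o(1)$ at every sublinear dimension.

## 5. General priors

The obstruction comes from normalizing each coordinate separately. A monotone transport in a weaker metric of the field avoids it, for arbitrary priors. Qualitative stability of monotone maps in Hilbert spaces is studied in [16].

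Fix an orthonormal basis $(e_j)$ of $\mathcal H$ and weights $b_j>0$ with $\sum_jb_j^2<\infty$. Define
$$Be_j=b_je_j,\qquad\rho_r=\Big(\sum_{j>r}b_j^2\Big)^{1/2}.$$
Let $\pi^0$ be any probability measure on a finite-dimensional subspace $V\subset\mathcal H$, and let $z$ be standard Gaussian on $BV$. McCann's theorem [14] provides a convex function $\varphi$ on $BV$ such that $\nabla\varphi(z)$ has law $B_\sharp\pi^0$, without any moment assumption. We use the normalization
$$X(z)=B^{-1}\nabla\varphi(z).$$

**Proposition 5.1.** Let $P$ project onto the span of the orthogonal projections of $e_1,\dots,e_r$ to $BV$. Let $z'$ be a conditionally independent copy of $z$ given $Pz$. For every $M>0$,
$$\mathbb E[\![BX(z)-BX(z')]\!]\le2\pi^0(|x|>M)+\frac\pi2M\sqrt{\rho_0\rho_r}.$$
Consequently, this normalization is mesh independent for every tight family of priors.

*Proof.* We may assume that $\pi^0(|x|\le M)>0$. Let $A=\{Bx:x\in V,\ |x|\le M\}$, and define
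$$\varphi_A(z)=\sup_{w\in A}\big(\langle z,w\rangle-\varphi^*(w)\big).$$
This convex function is at most $\varphi$, with equality where $\nabla\varphi\in A$. Its gradient lies in $A$ and agrees with $\nabla\varphi$ almost everywhere on that set. Replacing $\varphi$ by $\varphi_A$ therefore costs at most $2\pi^0(|x|>M)$. By mollification, we may assume that $\Theta=\nabla\varphi_A$ is smooth.

Put $Q=I-P$ on $BV$. Its range is orthogonal to $e_1,\dots,e_r$, so $\|BQ\|_F\le\rho_r$. Gaussian integration by parts gives
$$\mathbb E\operatorname{tr}(Q\nabla\Theta)=\mathbb E\langle Qz,\Theta(z)\rangle\le M\,\mathbb E|BQz|\le M\rho_r .$$
In the same way, $\mathbb E\operatorname{tr}\nabla\Theta\le M\rho_0$. Since $\nabla\Theta\succeq0$,
$$\|\nabla\Theta\,Q\|_F^2\le\operatorname{tr}(\nabla\Theta)\operatorname{tr}(Q\nabla\Theta).$$

Following Pisier [15], join $z$ to $z'$ by the path $Pz+\cos t\,Qz+\sin t\,Qz'$, for $0\le t\le\pi/2$. At each time the position is standard Gaussian, and the velocity is an independent $\mathcal N(0,Q)$ vector. Hence
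$$\mathbb E|\Theta(z)-\Theta(z')|\le\frac\pi2\,\mathbb E\|\nabla\Theta\,Q\|_F\le\frac\pi2M\sqrt{\rho_0\rho_r}.$$

Finally, $B$ is injective, so on any compact set $f$ is uniformly continuous for the metric $|B(x-x')|$. By tightness, the bound just proved implies that $\mathbb E|g(z)-g(z')|\to0$ as $r\to\infty$, uniformly over the family. This quantity dominates $\|g-\bar g_P\|_1$, and (a) completes the proof. ∎

## 6. Conclusion

For linear models with Gaussian noise, the defects and the singular values of the affine part determine the best data-independent LIS error under coordinatewise normalization, up to absolute factors in error and dimension. For tight families of product priors, the defects alone decide whether the LIS dimension is mesh independent. They separate series priors, for which it is, from the non-Gaussian difference priors considered here.

The results have three limitations. The constant in the lower bound of Theorem 3.1 is small, and we have not optimized it. The comparison with data-dependent subspaces in Theorem 4.2 has an additive error, and its constant depends on the problem. Proposition 5.1 controls the true approximation error, but it does not provide a fast way to compute the map or a bound on the matrix $H$.
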